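\documentclass[11pt,leqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{main}{Summary of Main Result}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{Uniform Pixel Priors for an Elliptic Inverse Problem:\\
a Sharp Noise Exponent for Flux Recovery\\ and Spectral Gap Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

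\begin{document}
\maketitle

\begin{abstract}
A simple prior for the permeability in a Darcy model of groundwater flow assigns independent uniform values to the pixels of a mesh of width $h$. We study this prior on the $d$-dimensional unit cube when $h$ and the noise level vanish together.

Suppose first that $d\ge2$, that the source is smooth and positive, that the true permeability is smooth and inside the range of the prior, and that the pressure is observed in white noise of size $h^s$. The posterior recovers the pressure if $s>d/2$, and it recovers the flux weakly if $s>1+d/2$. The second exponent is sharp. For $d/2<s<1+d/2$ and an open dense set of truths, the posterior concentrates near anisotropic effective media and its flux has a bias that does not vanish. This happens although the pressure determines the scalar permeability.

Next, for finitely many observations with noise variance $h^d/\beta$, we find the exact exponential rates of the spectral gaps of the independence sampler and of the reflection random walk Metropolis algorithm with subexponentially vanishing step size. The latter is exponentially better for small $\beta$, unless the homogenised medium already minimises the misfit. A one-dimensional example shows that the order can reverse for large $\beta$.
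\end{abstract}

\section{Introduction}

In a Bayesian inverse problem the data turn a prior distribution into a posterior, which is then explored by Markov chain Monte Carlo (MCMC). When the unknown has many components and the noise is small, the chain may be slow and the posterior may be misleading. We study both effects for the Darcy model
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla p_a)=g\ \text{ in }D=(0,1)^d,\qquad p_a=0\ \text{ on }\partial D .
\end{equation}
Here $a$ is the permeability, $p_a$ is the pressure and $q_a=a\nabla p_a$ is, up to sign, the flux. Let $1/h$ be a power of two and divide $D$ into $J=h^{-d}$ pixels $D_j$ of side $h$. The prior $\mu_0$ is the law of
\begin{equation}\label{eq:prior}
a(u)=\bar a+\gamma\sum_{j=1}^Ju_j\mathbf 1_{D_j},\qquad u_j\overset{\text{i.i.d.}}{\sim}\mathcal U(-1,1),\qquad 0<\gamma<\bar a .
\end{equation}
We identify $u$ with $a(u)$ and write $a_\star=\bar a-\gamma$ and $a^\star=\bar a+\gamma$. The contrast $a^\star/a_\star$ is arbitrary.

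This is a uniform series prior of the kind considered by Vollmer \cite{V}. For finitely many observations with Gaussian noise of size $\sigma$, his theorem gives a lower bound of the form $c\,e^{-C/\sigma^2}$, uniformly in $J$, on the spectral gaps of the lazy independence sampler (IS) and the lazy Reflection Random Walk Metropolis (RRWM) algorithm. His article closes with several open directions. Three of them are the precise small-noise asymptotics, a rigorous comparison of the two samplers, and multi-scale permeabilities, for which homogenisation destroys identifiability. We treat all three for the prior \eqref{eq:prior}.

\subsection{Outline}
Section \ref{sec:review} reviews homogenisation and the two algorithms. Section \ref{sec:entropy} assigns to each effective medium an entropy cost, which measures how rarely the prior imitates it. Section \ref{sec:flux} proves the threshold for the recovery of the flux. Section \ref{sec:gap} computes the exponents of the spectral gaps and compares the algorithms.

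\subsection{A Summary of the Main Results}

\begin{main}
Let $d\ge2$, let $g>0$ and the truth $a^\dagger$ be smooth, and let $a_\star<a^\dagger<a^\star$. Observe the pressure in white noise of size $\sigma=h^s$. By Theorem \ref{thm:flux}, the posterior recovers the pressure if $s>d/2$, and it recovers the flux and the permeability weakly if $s>1+d/2$. If $d/2<s<1+d/2$, then for an open dense set of truths there is a fixed smooth average of the flux which the posterior overestimates by a fixed amount, with posterior probability tending to one.
\end{main}

Under the usual calibration $\sigma=N^{-1/2}$ between white noise and $N$ point measurements, the failure occurs between $N=J$ and $N=J^{1+2/d}$. In this range there are many more data than unknowns, and the pressure error tends to zero. The cause is that fine scalar structures imitate anisotropic media. Many such media produce the true pressure, and some of them are exponentially more likely under the prior than any that also produces the true flux.

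\begin{main}
Let $d\ge1$ and observe finitely many functionals of the pressure with $\sigma^2=1/(\beta J)$. By Theorem \ref{thm:gap}, $J^{-1}\log\gap$ converges for the IS algorithm, and for the RRWM algorithm if its step size vanishes subexponentially. Both limits are given by a free energy on the space of effective media. For the RRWM algorithm the limit is minus the largest free energy barrier. For small $\beta$ the RRWM gap is exponentially larger than the IS gap, unless the homogenised medium already minimises the misfit. For large $\beta$ it is exponentially smaller in an example with $d=1$.
\end{main}

\subsection{Earlier Work}
Dimension-independent spectral gaps at a fixed noise level are proved in \cite{HSV,V,HJ,KR}. Kim and Rao \cite{KR} sharpen Vollmer's comparison, but a comparison through the oscillation of the log-likelihood does not identify a rate. Polynomial bounds are known under convexity \cite{ALPW} or after a suitable initialisation \cite{NW,Wang}, and examples of free energy barriers are constructed in \cite{BMNW}. Our formula has the shape of the critical depth of Holley, Kusuoka and Stroock \cite{HKS}, who consider a fixed potential in fixed dimension. Here the dimension grows like the inverse temperature and the barrier contains an entropy term.

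Posterior consistency for \eqref{eq:pde} is proved in \cite{V2,GN} for priors on smooth functions. It rests on stability estimates that go back to Richter \cite{Ri}. That posteriors can be inconsistent in infinite dimensions is classical \cite{DF}. That oscillating scalar coefficients lead to anisotropic ones is familiar from the relaxation of inverse problems \cite{KV}, and inversion with multi-scale data is studied in \cite{NPS}. We are not aware of an earlier proof that homogenisation biases the posterior for an identifiable coefficient, or of the exponent $1+d/2$ for this effect.

The large deviation principle of Section \ref{sec:entropy} is a tool, and we prove it to keep the article self-contained. Its proof follows the scheme used for first passage percolation in \cite{DT,Ve}, with the subadditive quantities of \cite{AKM}. For $d=1$ see \cite{BGL}; an entropy of microstructures was proposed in mechanics in \cite{Be}. Such a principle only sees neighbourhoods of fixed size. The main technical step of this article, Proposition \ref{prop:ball}, reaches neighbourhoods of size almost $h$.

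\section{Review of Homogenisation and Metropolis-Hastings Algorithms}\label{sec:review}

\subsection{Effective Media}
Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with $a_\star\le M\le a^\star$, where scalars are identified with multiples of the identity. A \emph{medium} is an element of $\M=L^\infty(D;\mathcal S)$. Its pressure $p_A$ and flux $q_A$ are defined as in \eqref{eq:pde}. We equip $\M$ with H-convergence: $A_k\to A$ if $p_{A_k}\rightharpoonup p_A$ in $H_0^1(D)$ for every $g\in H^{-1}(D)$. The following facts are classical, see \cite{Al,JKO}.

\begin{itemize}
\item[(H1)] The space $\M$ is compact and metrisable. We fix a metric $\dist$.
\item[(H2)] Let $A_k\to A$, let $U\subset D$ be a cube, let $v_k\rightharpoonup v$ in $H^1(U)$ and let $\nabla\cdot(A_k\nabla v_k)$ be bounded in $L^2(U)$. Then $A_k\nabla v_k\rightharpoonup A\nabla v$ in $L^2(U)$. Hence, for a partition of $D$ into cubes $U$, the space $\M$ is the topological product of the spaces $\M_U$ of media on $U$.
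\item[(H3)] For fixed $g\in H^{-1}$, the functions $|\nabla p_A|^2$, $A\in\M$, are uniformly integrable. This follows from Meyers' estimate \cite{Me} by approximating $g$. Since $a_\star\|\nabla(p_A-p_B)\|_{L^2}\le\|(A-B)\nabla p_A\|_{L^2}$, the distance $\dist(A,B)$ tends to zero uniformly with $\|A-B\|_{L^1}$.
\item[(H4)] Let $\omega$ be a unit vector and let $e'$ denote the component of a vector $e$ orthogonal to $\omega$. For positive definite $M$, define the symmetric matrix $T_\omega(M)$ by
\begin{equation}\label{eq:T}
q=Me\iff T_\omega(M)\big((\omega\cdot q)\omega+e'\big)=-(\omega\cdot e)\omega+q' .
\end{equation}
The map $T_\omega$ is a diffeomorphism onto an open convex set. Ever finer layers of $M_0$ and $M_1$, orthogonal to $\omega$ and in proportions $1-\theta$ and $\theta$, converge to the \emph{laminate} $M_\theta$ given by $T_\omega(M_\theta)=(1-\theta)T_\omega(M_0)+\theta T_\omega(M_1)$.
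\item[(H5)] If the restrictions of a random field $a:\R^d\to\mathcal S$ to the cubes of a lattice are i.i.d., then $a(R\,\cdot)$ converges almost surely, as $R\to\infty$, to a deterministic constant matrix, the \emph{homogenised matrix}.
\end{itemize}
By cubic symmetry the homogenised matrix of the prior is a scalar $a_0$. It lies between the harmonic and the arithmetic mean, so $a_\star<a_0<a^\star$.

Write $\av{f}{U}$ for the mean of $f$ over a cube $U$. Following \cite{AKM}, define symmetric matrices $\ba(U)$ and $\bb(U)$, depending on $A$, by
\begin{equation}\label{eq:ab}
e\cdot\ba(U)e=\min_{v\in e+\nabla H^1_0(U)}\av{v\cdot Av}{U},\qquad
e\cdot\bb(U)e=\min_{v\in e+(\nabla H^1(U))^\perp}\av{v\cdot A^{-1}v}{U}.
\end{equation}
The minimisers come from a Dirichlet and a Neumann problem, so both matrices are continuous in $A$ by (H2). Gluing minimisers shows that both are \emph{subadditive}: the value on a cube is at most the average over a partition into equal subcubes. Testing with constants, and pairing the two minimisers, gives
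\begin{equation}\label{eq:order}
\av{A^{-1}}{U}^{-1}\le\bb(U)^{-1}\le\ba(U)\le\av{A}{U}.
\end{equation}
Finally, for vectors $e\ne0$ and $X$ we put
\[
S(e,X)=\frac{X\otimes e+e\otimes X}{|e|^2}-\frac{(X\cdot e)\,e\otimes e}{|e|^4}.
\]
This symmetric matrix satisfies $S(e,X)e=X$ and $|S(e,X)|\le3|X|/|e|$.

\subsection{The IS and RRWM Algorithms}
Let $\mu=Z^{-1}L\mu_0$ be a probability measure and let $Q$ be a $\mu_0$-reversible proposal kernel. The Metropolis-Hastings kernel $P$ accepts a move from $u$ to $u'$ with probability $\min(1,L(u')/L(u))$. Its Dirichlet form and its spectral gap are
\begin{equation}\label{eq:dir}
\mathcal E(f)=\frac1{2Z}\iint\min\big(L(u),L(u')\big)\big(f(u)-f(u')\big)^2\mu_0(du)Q(u,du'),\qquad
\gap(P)=\inf_f\frac{\mathcal E(f)}{\Var_\mu(f)} .
\end{equation}
This is the upper spectral gap of \cite{V}. The lazy chain that holds with probability $1/2$ has $L^2$-spectral gap $\gap(P)/2$.

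The IS algorithm uses $Q(u,\cdot)=\mu_0$. The RRWM algorithm with step size $\epsilon$ moves every coordinate to $u_j+\epsilon\xi_j$ and reflects at $\pm1$ until the result lies in $[-1,1]$. The $\xi_j$ are i.i.d.\ with law $\mathcal U(-1,1)$ or $\mathcal N(0,1)$.

\section{The Entropy Cost of an Effective Medium}\label{sec:entropy}

We say that a medium is \emph{$\delta$-close to $M\in\mathcal S$ on $U$} if $\ba(U)<e^\delta M$ and $\bb(U)<e^\delta M^{-1}$. This is an open condition. Write $M\sim_\delta M'$ if $e^{-\delta}M\le M'\le e^\delta M$. In that case a medium that is $\delta$-close to $M'$ is $2\delta$-close to $M$.

For $n$ a power of two, let $\pi_n(M,\delta)$ be the prior probability of being $\delta$-close to $M$ on a cube of $n^d$ pixels. Subadditivity gives $\pi_{2n}\ge\pi_n^{2^d}$. We may therefore define
\[
W_\delta(M)=\inf_n\big(-n^{-d}\log\pi_n(M,\delta)\big),\qquad W(M)=\sup_{\delta>0}W_\delta(M),\qquad \I(A)=\int_DW(A(x))\,dx,
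\]
and the infimum is a limit as $n\to\infty$. We put $W=\infty$ outside $\mathcal S$. If $M\sim_\delta M'$, then $W_\delta(M')\ge W_{2\delta}(M)$. Hence $W$ is lower semicontinuous.

\subsection{Large Deviations of the Prior}
A cube of \emph{level} $k$ is a dyadic cube of side $2^{-k}$.

\begin{lemma}\label{lem:glue}
Given $k_0$ and $r>0$, there are $\delta>0$ and $k_1\ge k_0$ with the following property. If $A\in\M$ is constant on the cubes of level $k_0$, and $B$ is $\delta$-close to $A|_U$ on every cube $U$ of some level $k\ge k_1$, then $\dist(A,B)<r$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $\delta\to0$ and $k\to\infty$, converging to limits $A\ne B$. By subadditivity and continuity, $B$ satisfies $\ba(U)\le A|_U$ and $\bb(U)\le (A|_U)^{-1}$ on every cube of level at least $k_0$. Shrinking $U$ to a Lebesgue point and using \eqref{eq:order} gives $B\le A$ and $B^{-1}\le A^{-1}$ almost everywhere. Thus $B=A$.
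\end{proof}

\begin{proposition}\label{prop:ldp}
The functional $\I$ is lower semicontinuous on $\M$. For open $O$ and closed $K$,
\[
\liminf_{h\to0}J^{-1}\log\mu_0(O)\ge-\inf_O\I,\qquad \limsup_{h\to0}J^{-1}\log\mu_0(K)\le-\inf_K\I .
\]
By scaling, the same holds on $\M_U$ with $\int_UW(A)$, for every dyadic cube $U$.
\end{proposition}

\begin{proof}
Let $A\in O$ with $\I(A)<\infty$. On each cube of level $k_0$, replace $A$ by its value at a uniformly chosen point. The result $A'$ satisfies $\E\int(|A'-A|+|W(A')-W(A)|)\to0$ as $k_0\to\infty$. By (H3), we may thus assume that $A$ is piecewise constant. Lemma \ref{lem:glue} and independence give $\mu_0(O)\ge\prod_U\pi_n(A|_U,\delta)$ with $n^d=J|U|$. This proves the lower bound.

Now fix any $A\in\M$ and $\delta>0$. Call a cube $U$ of level $k$ good if $A$ is $\delta$-close to $\av AU$ on $U$. The media that are $\delta$-close to $\av AU$ on all good cubes form a neighbourhood of $A$. Its probability is at most $\exp(-J\sum_{U\text{ good}}|U|W_\delta(\av AU))$. By \eqref{eq:order}, for almost every $x$ and large $k$, the cube $U\ni x$ is good and $\av AU\sim_\delta A(x)$. By Fatou's lemma, the lower limit of the sum is at least $\int W_{2\delta}(A)$. Letting $\delta\to0$, we find for every $t<\I(A)$ an open neighbourhood of $A$ with probability at most $e^{-Jt}$ for small $h$. Compactness gives the upper bound. The lower bound shows that $\I\ge t$ on this neighbourhood, which proves the semicontinuity.
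\end{proof}

\subsection{Properties of the Entropy Cost}
Let $\mathcal D$ be the interior of $\{W<\infty\}$ in the space of symmetric matrices.

\begin{lemma}\label{lem:W}
\begin{itemize}
\item[(a)] The function $W\circ T_\omega^{-1}$ is convex for every $\omega$. Hence $W$ is locally Lipschitz on $\mathcal D$.
\item[(b)] $W(M)=0$ if and only if $M=a_0$.
\item[(c)] Every scalar $t\in(a_\star,a^\star)$ belongs to $\mathcal D$.
\item[(d)] $W(a_0+\tau \Sigma)=o(\tau)$ as $\tau\downarrow0$, for every symmetric matrix $\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (H4) and the semicontinuity of $\I$.

Let $\nu_0$ be the prior on a cube of $n^d$ pixels. Let $\nu$ be another law on this cube, and let $M_\nu$ be the homogenised matrix of a tiling by independent samples of $\nu$. On a large cube this tiling is $\delta$-close to $M_\nu$ with probability tending to one. The entropy inequality $\nu(E)\log(1/\nu_0(E))\le\mathrm{KL}(\nu|\nu_0)+\log2$, applied to products, therefore gives
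\begin{equation}\label{eq:KL}
W(M_\nu)\le n^{-d}\,\mathrm{KL}(\nu|\nu_0).
\end{equation}
In particular $W(a_0)=0$. The prior means of $\ba$ and $\bb$ on large cubes tend to $a_0$ and $a_0^{-1}$. Subadditivity and Hoeffding's inequality then give $1-\pi_n(a_0,\delta)\le e^{-c_\delta n^d}$ for large $n$. If $M\ne a_0$ and $\delta$ is small, no medium is $\delta$-close to both, by \eqref{eq:order}. This proves (b).

I.i.d.\ uniform pixel values in $[1-\eta,1+\eta]$ homogenise to a scalar in this interval. Multiplying them by a suitable constant, with $\eta$ small, and using \eqref{eq:KL} shows that $W(t)<\infty$ for all $t\in(a_\star,a^\star)$. The laminate of $t+\sqrt\tau$ and $t-\sqrt\tau$ in equal proportions is $t-(\tau/t)\,\omega\otimes\omega$. Thus $\{W<\infty\}$ contains segments leaving $t$ in the directions $\pm\mathrm{Id}$ and $-\omega\otimes\omega$, for all $\omega$. If $t\notin\mathcal D$, then (a) gives a nonzero linear functional that is nonnegative on all these directions. Summing over orthonormal bases shows that it vanishes on every $\omega\otimes\omega$, which is impossible. This proves (c). Part (d) is proved in Appendix \ref{app}.
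\end{proof}

\section{Recovery of the Flux}\label{sec:flux}

\subsection{Main Result}
Throughout this section,
\begin{equation}\label{eq:ass}
d\ge2,\qquad g,a^\dagger\in C^\infty(\bar D),\qquad g>0\ \text{ and }\ a_\star<a^\dagger<a^\star\ \text{ on }\bar D .
\end{equation}
Write $p^\dagger$ and $q^\dagger$ for the true pressure and flux. The data are $Y=p^\dagger+\sigma\xi$, where $\xi$ is white noise on $L^2(D)$ and $\sigma=h^s$. The posterior is $\mu=Z^{-1}L\mu_0$, with the likelihood ratio
\[
L(a)=\exp\Big(\sigma^{-1}\langle\xi,p_a-p^\dagger\rangle-\tfrac12\sigma^{-2}\|p_a-p^\dagger\|_{L^2}^2\Big).
\]
We say that it \emph{concentrates} on a set if the mass of that set tends to one in probability as $h\to0$.

The \emph{edges} of $D$ are the points that lie on at least two closed faces. Away from them $p^\dagger$ is smooth up to the boundary. Its odd periodic extension has a bounded Laplacian, so $\nabla p^\dagger$ is log-Lipschitz and generates a unique continuous flow. We call its trajectories \emph{streamlines}. The gradient vanishes on the edges. By Hopf's lemma it is a nonzero inward normal on the open faces. Put
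\[
\Omega=\{x\in\bar D:\nabla p^\dagger(x)\ne0\}.
\]
This set has full measure, because $g>0$. A \emph{loop} is a piecewise $C^1$ curve in $\Omega$ that is either closed and contained in $D$, or meets $\partial D$ exactly at its two end points. We consider two conditions on the truth.
\begin{itemize}
\item[(G1)] $a^\dagger\ne a_0$ at every point of $\partial D$.
\item[(G2)] Some loop consists of an arc on which $a^\dagger=a_0$, and of a piece of a streamline on which $a^\dagger-a_0$ neither changes sign nor vanishes identically.
\end{itemize}
Condition (G1) holds for every constant truth other than $a_0$. Condition (G2) holds if $a^\dagger-a_0$ is a nonzero bump of one sign, supported in a closed ball inside $\Omega\cap D$.

\begin{theorem}\label{thm:flux}
Assume \eqref{eq:ass} and let $r>0$.
\begin{itemize}
\item[(i)] If $s>d/2$, the posterior concentrates on $\{\|p_a-p^\dagger\|_{L^2}\le r\}$.
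\item[(ii)] If $s>1+d/2$, it concentrates on $\{\|q_a-q^\dagger\|_{H^{-1}}+\|a-a^\dagger\|_{H^{-1}}\le r\}$.
\item[(iii)] Assume (G1) or (G2). There are a field $\phi\in C_c^\infty(D;\R^d)$ and a compact set $\mathcal A\subset\M$ such that, for every $s\in(d/2,1+d/2)$, the posterior concentrates on every neighbourhood of $\mathcal A$ and on
\[
\Big\{\int_D(q_a-q^\dagger)\cdot\phi\,dx\ge1\Big\}.
\]
Every medium in $\mathcal A$ has pressure $p^\dagger$, and none is scalar.
\item[(iv)] The truths satisfying (G1) or (G2) contain an open dense subset of those allowed by \eqref{eq:ass}, in the topology of $C^\infty(\bar D)$.
\end{itemize}
\end{theorem}

The fluxes are bounded in $L^2$, so in case (iii) the posterior mean of the flux is inconsistent too.

Call $A\in\M$ \emph{regular} if it is Lipschitz on $\bar D$, takes its values in $\mathcal D$ and is scalar near the edges. Part (iii) rests on two propositions.

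\begin{proposition}\label{prop:ball}
If $A$ is regular and $0<\alpha<1$, then
\[
\liminf_{h\to0}J^{-1}\log\mu_0\big(\|p_a-p_A\|_{L^2}\le h^\alpha\big)\ge-\I(A).
\]
\end{proposition}

For $e\ne0$, let $V(e,q)=\inf\{W(M):Me=q\}$. This is the least cost of carrying the flux $q$ under the gradient $e$.

\begin{proposition}\label{prop:cheap}
Under (G1) or (G2) there is a regular $A$ with $p_A=p^\dagger$ and
\[
\I(A)<\I^\dagger:=\int_DV(\nabla p^\dagger,q^\dagger)\,dx .
\]
\end{proposition}

\subsection{Imitating a Pressure Almost to the Pixel Scale}

We prove Proposition \ref{prop:ball}. We cut $D$ into blocks much larger than the pixels and give each block a control that changes its effective matrix slightly. A fixed point theorem chooses all controls at once, so that the block means of $(a-A)\nabla p_a$ essentially vanish. This field is the homogenisation commutator of \cite{DGO}. The estimate in Step 4 is in the spirit of \cite{AL}. There are so few controls that choosing them costs no entropy to leading order.

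For regular $A$ we use the following standard estimates \cite[Chapter 8]{GT}. Near the edges they reduce to interior estimates by odd reflection.
\begin{itemize}
\item[(R1)] $\|\varphi\|_{H^2}\le C\|\nabla\cdot(A\nabla\varphi)\|_{L^2}$ for $\varphi\in H_0^1(D)$, and $p_A\in C^{1,\alpha}(\bar D)$.
\item[(R2)] If $w\in H_0^1(D)$ satisfies $\nabla\cdot(A\nabla w)=0$ within distance $R\le C$ of $x\in D$, then $|\nabla w(x)|\le CR^{-1-d/2}\|w\|_{L^2(D)}$.
\end{itemize}
Fix a small $\eta>0$. The constants $C$ below do not depend on $\eta$ or $h$. Divide $D$ into dyadic \emph{blocks} $U$ with centres $x_U$ and side $\ell\in[h^\alpha,2h^\alpha)$, and assume $\ell\le\eta^2$. We shall reach the accuracy $C\ell^\alpha$. This suffices because $\alpha<1$ is arbitrary. Write $\|f\|_U=\av{|f|^2}{U}^{1/2}$ and
\[
e_U=\av{\nabla p_A}{U},\qquad \rho_U=|e_U|+\ell^\alpha .
\]
A block is \emph{active} if $|e_U|\ge\ell^\alpha$. A \emph{control} $z$ assigns a vector $z_U$ with $|z_U|\le1$ to each active block. The target matrix of an active block is
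\[
M_U(z)=A(x_U)+\eta\,S(e_U,|e_U|z_U).
\]
On the other blocks it is $M_U(z)=A(x_U)$. For small $\eta$, all targets lie in a fixed compact set $\mathcal K\subset\mathcal D$.

\medskip\noindent\emph{Step 1: a local estimate.}
There is $r>0$, depending on $\eta$, with the following property. If $M\in\mathcal S$, $\dist(B,M)\le r$ and $-\nabla\cdot(B\nabla v)=f$ in $D$, then
\begin{equation}\label{eq:loc0}
\Big|\int_D(B-M)\nabla v\cdot\psi\Big|\le\eta^2\big(\|\nabla v\|_{L^2}+\|f\|_{L^2}\big)\|\psi\|_{H^1}
\end{equation}
for all $\psi\in H^1(D;\R^d)$. Indeed, along a subsequence of normalised counterexamples with $r\to0$, the fields $(B-M)\nabla v$ would tend weakly to zero by (H2), while the $\psi$ would converge strongly in $L^2$.

\medskip\noindent\emph{Step 2: a random family of pixel media.}
For small $h$ we construct a random family $(a_z)$ with three properties.
\begin{itemize}
\item[(P1)] On each block, $a_z$ rescaled to $D$ is within distance $r$ of $M_U(z)$.
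\item[(P2)] $\|a_z-a_{z'}\|_{L^\infty}\le C_\eta J\max_U|z_U-z'_U|$.
\item[(P3)] For each $z$, the law of $a_z$ has density at most $\exp(J(\I(A)+C\eta))$ with respect to $\mu_0$.
\end{itemize}
Choose $\delta\le\eta$ so that Lemma \ref{lem:glue} holds with $k_0=0$, radius $r/2$ and closeness $2\delta$. Take $M_1,\dots,M_K\in\mathcal K$ and a Lipschitz partition of unity $\lambda_1,\dots,\lambda_K$ on $\mathcal K$ such that $\lambda_i(M)>0$ implies $M\sim_\delta M_i$. Fix $n$ with $\pi_n(M_i,\delta)\ge\exp(-n^d(W(M_i)+\eta))$ for all $i$.

Divide each block into $R=(\ell/nh)^d$ \emph{tiles} of $n^d$ pixels, numbered $1,\dots,R$. For each tile $t$ and each $i$, independently draw $a^{t,i}$ from the prior conditioned to be $\delta$-close to $M_i$. Split $[0,R]$ into consecutive intervals of lengths $R\lambda_i(M_U(z))$. Let $\chi_{t,i}$ be the length of the overlap of the $i$th interval with $[t-1,t]$. On the tile $t$ put $a_z=\sum_i\chi_{t,i}a^{t,i}$.

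Property (P2) is immediate. In each block, all but at most $K$ tiles use a single sample, which is $2\delta$-close to $M_U(z)$. Since $K/R\to0$, Lemma \ref{lem:glue} and (H3) give (P1). On a tile that uses the single sample $i$, the density is at most $1/\pi_n(M_i,\delta)$. On any other tile some weight is at least $1/K$. Conditioning on the remaining samples shows that the bound then increases by a factor of at most $K^{n^d}$. All matrices $M_i$ used in a block $U$ satisfy $W(M_i)\le W(A(x))+C\eta$ for $x\in U$. This gives (P3).

We now fix a realisation of the family. If $-\nabla\cdot(a_z\nabla v)=f$ in a block $U$, then \eqref{eq:loc0} and the bound $|M_U(z)-A|\le C\eta$ on $U$ give
\begin{equation}\label{eq:loc}
\big|\av{(a_z-A)\nabla v\cdot\psi}{U}\big|\le C\eta\big(\|\nabla v\|_U+\ell\|f\|_U\big)\big(\|\psi\|_U+\ell\|\nabla\psi\|_U\big).
\end{equation}

\medskip\noindent\emph{Step 3: an auxiliary equation.}
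For a vector field $m$ that is constant on blocks, let $v\in H^1_0(D)$ solve
\begin{equation}\label{eq:aux}
-\nabla\cdot(a_z\nabla v-m)=g .
\end{equation}
Inside each block the term $m$ drops out. By \eqref{eq:loc} and the energy estimate, the affine map $m\mapsto(\av{(a_z-A)\nabla v}{U})_U$ has Lipschitz constant at most $C\eta$ in $L^2$. For small $\eta$ it has a unique fixed point $m=m(z)$, which is continuous in $z$. From now on, $v$ is the corresponding solution. Put
\[
w=v-p_A,\qquad \Xi=(a_z-A)\nabla v-m,\qquad E_U=\|\nabla v\|_U+\rho_U .
\]
Then $-\nabla\cdot(A\nabla w)=\nabla\cdot\Xi$, the field $\Xi$ has mean zero on each block, and $|m_U|\le C\eta E_U$.

For a union $G$ of blocks, let $w_G\in H^1_0(D)$ solve $-\nabla\cdot(A\nabla w_G)=\nabla\cdot(\mathbf 1_G\Xi)$. If $\varphi\in H^1_0(D)$ solves $-\nabla\cdot(A\nabla\varphi)=w_G$, then
\[
\|w_G\|_{L^2}^2=-\int_G\Xi\cdot\nabla\varphi=-\sum_{U\subset G}\int_U(a_z-A)\nabla v\cdot\big(\nabla\varphi-\av{\nabla\varphi}{U}\big).
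\]
Estimate \eqref{eq:loc}, Poincar\'e's inequality and (R1) yield
\begin{equation}\label{eq:wG}
\|w_G\|_{L^2}\le C\eta\ell\,|G|^{1/2}\max_{U\subset G}E_U .
\end{equation}

\medskip\noindent\emph{Step 4: every block sees the right gradient.}
We claim that, for all controls and all blocks,
\begin{equation}\label{eq:lip}
E_U\le C\rho_U,\qquad |\av{\nabla v}{U}-e_U|\le C\eta^{1/2}\rho_U .
\end{equation}
Let $\Lambda=\max_UE_U/\rho_U$ and fix $U$. Let $G_0$ consist of the blocks whose centres are within distance $10d\ell$ of $x_U$. For $k\ge1$, let $G_k$ consist of those for which this distance lies in $(2^{k-1}10d\ell,\,2^k10d\ell]$. Write $w_k=w_{G_k}$. Since $p_A\in C^{1,\alpha}$, we have $\rho_{U'}\le C2^{k\alpha}\rho_U$ for $U'\subset G_k$. By \eqref{eq:wG},
\begin{equation}\label{eq:wk}
\|w_k\|_{L^2}\le C\eta\ell\,(2^k\ell)^{d/2}\,2^{k\alpha}\Lambda\rho_U .
\end{equation}
Let $U^+$ be the union of $U$ and its neighbours. For $k\ge1$, the distance from $U^+$ to $G_k$ is at least $2^k\ell$. Hence (R2) gives $|\nabla w_k|\le C\eta2^{-k(1-\alpha)}\Lambda\rho_U$ on $U^+$. The sum $w'=\sum_{k\ge1}w_k$ therefore satisfies
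\begin{equation}\label{eq:far}
|\nabla w'|\le C\eta\Lambda\rho_U\quad\text{on }U^+.
\end{equation}
By \eqref{eq:aux}, the near part solves $-\nabla\cdot(a_z\nabla w_0)=g+\nabla\cdot(a_z\nabla(p_A+w')-m)$. Caccioppoli's inequality on $U^+$, together with \eqref{eq:wk} and \eqref{eq:far}, gives $\|\nabla w_0\|_U\le C(1+\eta\Lambda)\rho_U$. Since $v=p_A+w_0+w'$, we obtain $\Lambda\le C(1+\eta\Lambda)$. Thus $\Lambda\le C$ for small $\eta$.

The divergence theorem and the multiplicative trace inequality now give
\[
|\av{\nabla w_0}{U}|\le C\big(\ell^{-1}\|w_0\|_U\big)^{1/2}\big(\ell^{-1}\|w_0\|_U+\|\nabla w_0\|_U\big)^{1/2}\le C\eta^{1/2}\rho_U .
\]
Together with \eqref{eq:far}, this proves \eqref{eq:lip}.

\medskip\noindent\emph{Step 5: the choice of the control.}
On an active block, write $a_z-A$ as the sum of $a_z-M_U(z)$, $M_U(z)-A(x_U)$ and $A(x_U)-A$. By \eqref{eq:loc0}, \eqref{eq:lip} and $\rho_U\le2|e_U|$,
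\[
\big|m_U(z)-\eta|e_U|z_U\big|\le C\eta^{3/2}|e_U| .
\]
For small $\eta$, the continuous map $z\mapsto\big(z_U-m_U(z)/(\eta|e_U|)\big)_U$ thus sends the set of controls into itself. At a Brouwer fixed point, $m$ vanishes on all active blocks. On the other blocks $|m|\le C\ell^\alpha$. Comparing \eqref{eq:aux} with \eqref{eq:pde}, and using \eqref{eq:wG} with $G=D$, we get
\[
\|p_{a_z}-p_A\|_{L^2}\le C\|m\|_{L^2}+\|w\|_{L^2}\le C\ell^\alpha .
\]

By (P2), this bound persists when $z$ is rounded to a fixed grid of mesh $J^{-3}$. The grid has at most $\exp(C\ell^{-d}\log J)=e^{o(J)}$ points, and every realisation satisfies the bound at one of them. Hence some deterministic grid point satisfies it with probability at least $e^{-o(J)}$. By (P3),
\[
\mu_0\big(\|p_a-p_A\|_{L^2}\le C\ell^\alpha\big)\ge\exp\big(-J(\I(A)+C\eta+o(1))\big).
\]
Letting $\eta\to0$ proves Proposition \ref{prop:ball}. \qed

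\subsection{A Cheaper Medium with the Same Pressure}

\begin{lemma}\label{lem:V}
The function $V$ is lower semicontinuous, and it is convex in $q$. It is finite and continuous on the open set $\{(e,Me):e\ne0,\ M\in\mathcal D\}$.
\end{lemma}

\begin{proof}
The set $\mathcal S$ is compact and $W$ is lower semicontinuous. So $V$ is lower semicontinuous, and the infimum is attained when it is finite. Let $M_0e=q_0$ and $M_1e=q_1$. As $d\ge2$, we can choose $\omega\perp q_1-q_0$. By \eqref{eq:T}, the laminate satisfies $M_\theta e=(1-\theta)q_0+\theta q_1$. Lemma \ref{lem:W}(a) now gives the convexity.

Let $q=Me$ with $M\in\mathcal D$. Laminating a minimiser with a small proportion of $M$ gives $M'\in\mathcal D$ with $M'e=q$ and $W(M')$ arbitrarily close to $V(e,q)$. For $(\tilde e,\tilde q)$ near $(e,q)$, the matrix $M'+S(\tilde e,\tilde q-M'\tilde e)$ is near $M'$ and maps $\tilde e$ to $\tilde q$. This proves openness and upper semicontinuity.
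\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cheap}]
Write $e=\nabla p^\dagger$. By Lemma \ref{lem:W}, $\I^\dagger\le\I(a^\dagger)<\infty$. For $x\in\Omega$, let
\[
V'(x;X)=\inf_{t>0}t^{-1}\big(V(e(x),q^\dagger(x)+tX)-V(e(x),q^\dagger(x))\big).
\]
By Lemma \ref{lem:V}, this directional derivative is sublinear in $X$, upper semicontinuous in $x$ and locally bounded. Lemma \ref{lem:W}(d), applied to $S(e,X)$, gives
\begin{equation}\label{eq:free}
V'(x;\cdot)=0\quad\text{where }a^\dagger(x)=a_0 .
\end{equation}
Taking $t=1$ and using Lemma \ref{lem:W}(b) gives
\begin{equation}\label{eq:gain}
V'\big(x;(a_0-a^\dagger)e\big)\le-V(e,q^\dagger)\le-\min\{W(M):|M-a_0|\ge|a^\dagger(x)-a_0|\}.
\end{equation}
The right-hand side is negative where $a^\dagger\ne a_0$.

\medskip\noindent\emph{Step 1: a loop of negative cost.}
We find an oriented loop $\Gamma$ with unit tangent $\tau$ such that
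\begin{equation}\label{eq:loop}
\int_\Gamma V'(y;\tau(y))\,ds(y)<0 .
\end{equation}
Under (G2), orient the streamline along $(a_0-a^\dagger)e$ and use \eqref{eq:free} and \eqref{eq:gain}.

Assume (G1) and fix an open face $\mathcal F$. By Sard's theorem, we can choose a small regular value $p_1>0$ of $p^\dagger$ with two properties. First, $a^\dagger-a_0$ has one sign and is bounded away from zero on $\{p^\dagger\le p_1\}$. Second, the ascending streamline from the centre of $\mathcal F$ reaches the level $p_1$, at a point $y_0$. Let $\mathcal L$ be the component of $\{p^\dagger=p_1\}$ that contains $y_0$. It is a compact connected hypersurface in $\Omega\cap D$.

Let $\mathcal L'$ be the set of $y\in\mathcal L$ from which the flow $\dot x=-e(x)$ leaves $D$ through $\mathcal F$, at a finite time $T(y)$. By transversality, $\mathcal L'$ is open in $\mathcal L$ and the exit map $\mathcal L'\to\mathcal F$ is a local diffeomorphism. Suppose that $T$ were bounded. The flow is continuous and cannot reach the edges in finite time, so $\mathcal L'$ would be closed. Its image would then be a nonempty compact open subset of $\mathcal F$, which is impossible for $d\ge2$. Hence $T$ is unbounded.

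Let $\Gamma$ consist of the descending streamline from $y\in\mathcal L'$, a path of bounded length in $\mathcal L$ between $y$ and $y_0$, and the descending streamline from $y_0$. Orient $\Gamma$ so that the first piece points along $(a_0-a^\dagger)e$. By \eqref{eq:gain}, this piece contributes at most $-cT(y)$, with $c>0$ independent of $y$. The other two contribute a bounded amount. Taking $T(y)$ large gives \eqref{eq:loop}.

\medskip\noindent\emph{Step 2: a cheaper flux.}
If $\Gamma$ ends on $\partial D$, prolong it by two short outward normal segments. Let $\varrho_\theta$ be a radial mollifier of radius $\theta$, and put $X(x)=\int_\Gamma\varrho_\theta(x-y)\tau(y)\,ds(y)$ for $x\in\bar D$. For small $\theta$, this field is smooth, divergence-free in $D$ and compactly supported in $\Omega$. Sublinearity gives
\[
\int_DV'(x;X(x))\,dx\le\int_\Gamma\int_D\varrho_\theta(x-y)V'(x;\tau(y))\,dx\,ds(y).
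\]
By upper semicontinuity and \eqref{eq:loop}, the right-hand side is negative for small $\theta$. Fix such a $\theta$. By monotone convergence, $q=q^\dagger+tX$ satisfies $\int V(e,q)<\I^\dagger$ for small $t>0$. For small $t$, the medium $A_0=a^\dagger+tS(e,X)$ is also regular, and $A_0e=q$.

\medskip\noindent\emph{Step 3: a regular medium carrying this flux.}
By measurable selection, there is $B\in\M$ with $Be=q$ and $W(B)=V(e,q)$ almost everywhere. Replace $B$ by $A_0$ outside a large compact subset of $\Omega$, so that still $\I(B)<\I^\dagger$.

Let $T=T_\omega$ for the first coordinate direction $\omega$. The vector $\hat e=(q_1,e_2,\dots,e_d)$ is smooth and nonzero on $\Omega$. Let $\Pi$ be the projection onto $\hat e^\perp$. By \eqref{eq:T}, a medium $A$ satisfies $Ae=q$ exactly when $(T(A)-T(A_0))\hat e=0$. In particular, $\Delta=T(B)-T(A_0)$ satisfies $\Delta=\Pi\Delta\Pi$. Let $K_kf=\varrho_{1/k}*(f\mathbf 1_D)/\varrho_{1/k}*\mathbf 1_D$. For $0<\lambda<1$, define $A$ by
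\[
T(A)=T(A_0)+(1-\lambda)\,\Pi(K_k\Delta)\Pi .
\]
As $k\to\infty$, the difference between this and $\lambda T(A_0)+(1-\lambda)K_kT(B)$ tends to zero uniformly. By convexity, the latter field takes values in a compact subset of $T(\mathcal D)$ that is independent of $k$. So $A$ is well defined and regular for large $k$. Jensen's inequality gives
\[
\limsup_{k\to\infty}\I(A)\le\lambda\I(A_0)+(1-\lambda)\I(B),
\]
which is less than $\I^\dagger$ for small $\lambda$. Finally, $Ae=q$ and $-\nabla\cdot q=g$, so $p_A=p^\dagger$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flux}}
We first record that scalar media are identifiable.

\begin{lemma}\label{lem:unique}
If $b\in L^\infty(D)$ is scalar and $-\nabla\cdot(b\nabla p^\dagger)=g$, then $b=a^\dagger$.
\end{lemma}

\begin{proof}
The field $\nabla p^\dagger$ is smooth in $D$ and $\nabla\cdot((b-a^\dagger)\nabla p^\dagger)=0$. By the commutator lemma \cite{DL}, also $\nabla\cdot(|b-a^\dagger|\nabla p^\dagger)=0$. Testing with $p^\dagger$ gives $\int|b-a^\dagger||\nabla p^\dagger|^2=0$, and $\Omega$ has full measure.
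\end{proof}

Next we recall the usual testing argument \cite{GV}. Let $\mathcal B(r)=\{\|p_a-p^\dagger\|_{L^2}\le r\}$. Jensen's inequality on $\mathcal B(r)$ and a Gaussian tail bound show that, with probability at least $1-e^{-\sqrt J}$,
\begin{equation}\label{eq:Z}
Z\ge\mu_0(\mathcal B(r))\exp\big(-r^2/(2\sigma^2)-\sqrt J\big).
\end{equation}
Cover the pressures of the pixel media outside $\mathcal B(r)$ by $\mathcal N$ balls of radius $r/4$, centred at such pressures $p_i$. Consider the event that $\langle Y-p^\dagger,p_i-p^\dagger\rangle\le\frac38r\|p_i-p^\dagger\|_{L^2}$ for all $i$. Under the truth, it fails with probability at most $\mathcal Ne^{-r^2/(16\sigma^2)}$. Under any pixel medium outside $\mathcal B(r)$, it holds with probability at most $e^{-r^2/(16\sigma^2)}$. The same number therefore bounds the expectation of $\int_{\mathcal B(r)^c}L\,d\mu_0$ on this event. Using \eqref{eq:Z} with radius $r/8$, we see that the posterior concentrates on $\mathcal B(r)$ whenever
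\begin{equation}\label{eq:test}
J+\log\mathcal N-\log\mu_0(\mathcal B(r/8))=o(r^2/\sigma^2).
\end{equation}
Let $a_h$ be the pixel average of $a^\dagger$.

\medskip\noindent\emph{Proof of (i).}
For fixed $r$, the number $\mathcal N$ is bounded, by compactness. For small $h$, the set $\mathcal B(r/8)$ contains an $L^\infty$-ball of fixed radius around $a_h$. The left-hand side of \eqref{eq:test} is thus $O(J)$, and $J\sigma^2\to0$.

\medskip\noindent\emph{Proof of (ii).}
The energy estimate gives $\|\nabla(p_{a_h}-p^\dagger)\|_{L^2}\le Ch$. If $\varphi\in H_0^1(D)$ solves $-\nabla\cdot(a^\dagger\nabla\varphi)=p_{a_h}-p^\dagger$, then
\[
\|p_{a_h}-p^\dagger\|_{L^2}^2=\int(a^\dagger-a_h)\nabla p_{a_h}\cdot\nabla\varphi\le Ch^2\|\varphi\|_{H^2}.
\]
To see the inequality, replace $p_{a_h}$ by $p^\dagger$ and apply the $L^1$ Poincar\'e inequality to $\nabla p^\dagger\cdot\nabla\varphi$ on each pixel. By (R1), $\|p_{a_h}-p^\dagger\|_{L^2}\le Ch^2$. For the radius $h^{1+\kappa}$ with $0<\kappa<\min(1,s-1-d/2)$, the left-hand side of \eqref{eq:test} is therefore $O(J\log J)$. So the posterior concentrates on $\mathcal B(h^{1+\kappa})$.

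Take any sequence of pixel media $a\in\mathcal B(h^{1+\kappa})$ with $h\to0$, and put $w=p_a-p^\dagger$. Inside each pixel $|\Delta w|\le C$. On the set of points at distance at least $\theta h$ from the pixel boundaries, Caccioppoli's inequality bounds the $L^2$ norm of $\nabla w$ by $C(\theta h)^{-1}\|w\|_{L^2}+Ch$, which tends to zero. The remaining set has measure at most $C\theta$. By (H3), $\nabla w\to0$ in $L^2(D)$. Every weak-$*$ limit $b$ of the media thus solves $-\nabla\cdot(b\nabla p^\dagger)=g$. By Lemma \ref{lem:unique}, $a\rightharpoonup a^\dagger$ and $q_a\rightharpoonup q^\dagger$ in $L^2$. Both therefore converge in $H^{-1}$.

\medskip\noindent\emph{Proof of (iii).}
Take $A$ from Proposition \ref{prop:cheap} and define the compact set
\[
\mathcal A=\{B\in\M:p_B=p^\dagger,\ \I(B)\le\I(A)\}.
\]
Let $O$ be an open neighbourhood of $\mathcal A$. By compactness and semicontinuity, there are $r',c>0$ such that $\I\ge\I(A)+3c$ on the closed set $K=\{B\notin O:\|p_B-p^\dagger\|_{L^2}\le r'\}$. Since $\E L(a)=1$, Proposition \ref{prop:ldp} gives
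\[
\E\int_KL\,d\mu_0\le e^{-J(\I(A)+2c)}
\]
for small $h$. Choose $\alpha\in(s-d/2,1)$, so that $h^{2\alpha}/\sigma^2=o(J)$. By \eqref{eq:Z} and Proposition \ref{prop:ball}, $Z\ge e^{-J(\I(A)+c)}$ with probability tending to one. Hence $\mu(K)\to0$ in probability. By (i), the posterior concentrates on $O$.

The fluxes of the media in $\mathcal A$ lie in $\{q\in L^2:\int V(\nabla p^\dagger,q)\le\I(A)\}$. This set is bounded and does not contain $q^\dagger$. By Lemma \ref{lem:V} and Fatou's lemma, it is closed and convex. The Hahn--Banach theorem and density give $\phi\in C_c^\infty$ with $\int(q_B-q^\dagger)\cdot\phi\ge2$ on $\mathcal A$. By (H2), this integral exceeds $1$ on a neighbourhood of $\mathcal A$. By Lemma \ref{lem:unique}, a scalar medium in $\mathcal A$ would equal $a^\dagger$ and have flux $q^\dagger$, which is impossible.

\medskip\noindent\emph{Proof of (iv).}
Condition (G1) is open. If it fails, adding an arbitrarily small affine function to $a^\dagger$ produces a point of an open face at which $a^\dagger=a_0$ and $\nabla a^\dagger$ is neither normal nor tangential. The existence of such a point is also an open condition. Near that point, the level set $\{a^\dagger=a_0\}$ contains a short arc that enters $D$. From the end of this arc, the descending streamline returns to the face, and $a^\dagger$ is strictly monotone along it. Thus (G2) holds. \qed

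\begin{rem}
There is no such range of noise levels for $d=1$. There every medium is scalar, and the proofs of (i) and of Lemma \ref{lem:unique} remain valid. By compactness, the flux is then recovered for all $s>1/2$.
\end{rem}

\section{Spectral Gaps of the IS and RRWM Algorithms}\label{sec:gap}

\subsection{Main Result}
We now take the observation model of \cite{V}. Let $d\ge1$ and $g,l_1,\dots,l_N\in H^{-1}(D)$. Put $\mathcal G(A)=(l_i(p_A))_{i=1}^N$. For data $y\in\R^N$ and noise variance $\sigma^2=1/(\beta J)$, the likelihood is
\[
L=e^{-J\beta\Phi},\qquad \Phi(A)=\tfrac12|y-\mathcal G(A)|^2 .
\]
The misfit $\Phi$ is continuous on $\M$. Let $\Phi_\star$ be its infimum over scalar media. Define the \emph{free energy} $F=\beta\Phi+\I$ and fix a minimiser $A^*$. Let $H(A)$ be the infimum of all $t$ such that $A$ and $A^*$ lie in the same connected component of $\{F\le t\}$. Put
\[
\kappa_{\rm IS}(\beta)=\min F-\beta\Phi_\star,\qquad \kappa_{\rm RR}(\beta)=\sup_{A:\,F(A)<\infty}\big(H(A)-F(A)\big).
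\]
Every medium is joined to $a_0$ by the continuous path
\begin{equation}\label{eq:path}
A_t=a_0\ \text{ on }\{x_1<t\},\qquad A_t=A\ \text{ elsewhere},\qquad 0\le t\le1,
\end{equation}
along which $\I$ does not increase. Hence $0\le\kappa_{\rm RR}\le\beta\max\Phi$.

\begin{theorem}\label{thm:gap}
Let $\beta>0$. Let the step size of the RRWM algorithm satisfy $\epsilon\to0$ and $\log(1/\epsilon)=o(J)$. Then, for uniform and for Gaussian steps,
\[
\lim_{h\to0}J^{-1}\log\gap(P_{\rm IS})=-\kappa_{\rm IS}(\beta),\qquad
\lim_{h\to0}J^{-1}\log\gap(P_{\rm RRWM})=-\kappa_{\rm RR}(\beta).
\]
The same limits hold for data that depend on $h$ and converge to $y$.
\end{theorem}

\begin{proof}
Convergent data change $L$ by a uniform factor $e^{o(J)}$. By \eqref{eq:dir}, they change the gaps by such a factor too. So we fix $y$. By Proposition \ref{prop:ldp} and Varadhan's lemma \cite{DZ}, $J^{-1}\log Z\to-\min F$, and $\mu$ satisfies the bounds of that proposition with $F-\min F$ in place of $\I$.

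\medskip\noindent\emph{Step 1: the IS algorithm.}
Let $L^\star=\max L$. We have $Z/L^\star\le\gap(P_{\rm IS})\le2Z/L^\star$; compare \cite{Liu}. The lower bound follows from $\min(L(u),L(u'))\ge L(u)L(u')/L^\star$. For the upper bound, take $E\subset\{L\ge L^\star/2\}$ with $0<\mu(E)<1$ and use $\mathcal E(\mathbf 1_E)\le\mu(E^c)\mu_0(E)$. By (H3), $J^{-1}\log L^\star\to-\beta\Phi_\star$. This proves the first limit.

\medskip\noindent\emph{Step 2: the upper bound for the RRWM algorithm.}
If $\kappa_{\rm RR}=0$, use $\gap\le2$. Otherwise let $F(A)<t<H(A)$. The compact set $\{F\le t\}$ splits into compact sets $K_1\ni A$ and $K_2\ni A^*$ at some distance $3r>0$. Let $O=\{\dist(\cdot,K_1)<2r\}$. Then
\[
\mu(O)\ge e^{-J(F(A)-\min F+o(1))},\qquad \mu(O^c)\ge e^{-o(J)} .
\]
By (H3), a step of length at least $r$ requires $J^{-1}\sum_j\epsilon|\xi_j|\ge c$ for some $c>0$. This has superexponentially small probability, because $\epsilon\to0$. Any shorter step out of $O$ starts in the closed set $\{r\le\dist(\cdot,K_1)\le2r\}$, on which $F>t$. Thus $\mathcal E(\mathbf 1_O)\le e^{-J(t-\min F+o(1))}$, and the gap is at most $e^{-J(t-F(A)+o(1))}$.

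\medskip\noindent\emph{Step 3: comparison with block updates.}
Fix $\eta>0$. By (H3), there is a partition into dyadic cubes $U$ such that changing a medium on one cube changes $\beta\Phi$ by at most $\eta$. Let $\E_U$ be the prior average over the coordinates in $U$, and put
\[
\mathcal E_{\rm bl}(f)=\sum_U\int(f-\E_Uf)^2L\,d\mu_0 .
\]
We claim that
\begin{equation}\label{eq:block}
\mathcal E_{\rm bl}(f)\le e^{J\eta+o(J)}Z\,\mathcal E(f).
\end{equation}
Gaussian steps may be conditioned on $|\xi_j|\le\epsilon^{-1/2}$ for all $j$. This event has probability $e^{-o(J)}$, so conditioning increases $\mathcal E$ by a factor of at most $e^{o(J)}$. In both cases, a step now changes $L$ by a factor $e^{o(J)}$.

The one-coordinate proposal has the eigenfunctions $\cos(k\pi(u+1)/2)$ with eigenvalues $\E\cos(k\pi\epsilon\xi_1/2)$. For $k\ge1$ and small $\epsilon$, these have modulus at most $1-c\epsilon^2$; the conditioning changes them by only $O(e^{-1/(2\epsilon)})$. So two proposal steps in the coordinates of $U$ have spectral gap at least $c\epsilon^2$.

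Let $u\sim\mu_0$ and $u'\sim Q(u,\cdot)$. Obtain $u''$ by making a second step from $u'$ inside $U$ and returning to $u$ outside $U$. Applying the spectral gap with the outside coordinates fixed gives
\[
\int(f-\E_Uf)^2L\,d\mu_0\le\frac{e^{J\eta}}{c\epsilon^2}\,\E\big[L(u)(f(u)-f(u''))^2\big].
\]
By reversibility, both $(u,u')$ and $(u',u'')$ have the law $\mu_0(du)Q(u,du')$. The triangle inequality gives \eqref{eq:block}.

\medskip\noindent\emph{Step 4: chains of boxes.}
A \emph{box} is a product of open subsets of the spaces $\M_U$. For a box $O$, put
\[
\overline w(O)=\mu_0(O)\sup_OL,\qquad \underline w(O)=\mu_0(O)\inf_OL .
\]
Metrise $\M$ by the maximum of metrics on the factors, so that balls are boxes. Choose $r>0$ such that $\beta\Phi$ varies by at most $\eta$ over distances up to $2r$. Let $O^*$ be the ball of radius $r$ around $A^*$.

We claim that every $A\in\M$ admits a finite chain of boxes $O_0\ni A,\,O_1,\dots,O_R=O^*$, independent of $h$, in which consecutive boxes differ in at most one factor and
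\begin{equation}\label{eq:chain}
\overline w(O_0)\le e^{J(\kappa_{\rm RR}+6\eta)}\,\underline w(O_i)\qquad\text{for all $i$ and all small $h$.}
\end{equation}

Suppose that $F(A)<\infty$. By connectedness, $A$ is joined to $A^*$ by a finite sequence of media in $\{F\le F(A)+\kappa_{\rm RR}+\eta\}$, with consecutive distances at most $r$. Pass from each to the next one cube at a time, beginning with the cubes on which $\int_UW$ decreases. Then $\I$ never exceeds the larger of its two end values. So $F\le F(A)+\kappa_{\rm RR}+2\eta$ throughout.

Surround each medium of the original sequence by a ball of radius $r$, and switch the factors of these balls in the same order. For the first ball $O_0$ use a smaller radius, so that $\mu_0(O_0)\le e^{-J(\I(A)-\eta)}$. Proposition \ref{prop:ldp} gives
\[
\overline w(O_0)\le e^{-J(F(A)-2\eta)},\qquad \underline w(O_i)\ge e^{-J(F(A)+\kappa_{\rm RR}+4\eta)},
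\]
which is \eqref{eq:chain}.

Suppose instead that $\int_UW(A)=\infty$ for some $U$. Choose $O_0$ of radius at most $r$, so small that its factor on $U$ has probability at most $e^{-J(\beta\max\Phi+\I(A^*)+1)}$. Replace the factors of $O_0$ by the full spaces one at a time, beginning with $U$. Then impose the factors of $O^*$ one at a time. For $i\ge1$ and small $h$, we have $\mu_0(O_0)\le e^{-J\beta\max\Phi}\mu_0(O_i)$. For $i=0$, \eqref{eq:chain} holds by the choice of $r$. This proves the claim.

\medskip\noindent\emph{Step 5: the lower bound.}
Fix such a chain. We may assume that $\mu_0(O_0)>0$. Let $f_O$ be the mean of $f$ under the product measure $\mu_0(\cdot|O)$. For each box of the chain,
\begin{equation}\label{eq:inbox}
\sum_U\int(f-\E_Uf)^2\,d\mu_0(\cdot|O_i)\le\mathcal E_{\rm bl}(f)/\underline w(O_i).
\end{equation}
By the Efron--Stein inequality, the left-hand side bounds the variance of $f$ under $\mu_0(\cdot|O_i)$. If $O_i$ and $O_{i+1}$ differ only on $U$, then $\E_Uf$ has the same mean on both. Hence \eqref{eq:inbox} also gives $|f_{O_i}-f_{O_{i+1}}|^2\le4\mathcal E_{\rm bl}(f)/\min_j\underline w(O_j)$. With \eqref{eq:chain}, we obtain
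\[
\int_{O_0}(f-f_{O^*})^2L\,d\mu_0\le(1+4R^2)\,e^{J(\kappa_{\rm RR}+6\eta)}\,\mathcal E_{\rm bl}(f).
\]
Finitely many boxes $O_0$ cover $\M$. Summing over them and using \eqref{eq:block} gives $\Var_\mu(f)\le e^{J(\kappa_{\rm RR}+7\eta+o(1))}\mathcal E(f)$. As $\eta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Comparison of the Two Algorithms}

\begin{corollary}\label{cor:compare}
\begin{itemize}
\item[(i)] As $\beta\to0$, we have $\kappa_{\rm RR}(\beta)=o(\beta)$ and $\kappa_{\rm IS}(\beta)=\beta(\Phi(a_0)-\Phi_\star)+o(\beta)$. So if $\Phi(a_0)>\Phi_\star$, then $\kappa_{\rm RR}(\beta)<\kappa_{\rm IS}(\beta)$ for all small $\beta$.
\item[(ii)] There is an example with $d=N=1$ in which $\kappa_{\rm IS}(\beta)$ stays bounded as $\beta\to\infty$, while $\kappa_{\rm RR}(\beta)$ grows linearly.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By Lemma \ref{lem:W}(b) and semicontinuity, for every $\theta>0$ we have $|M-a_0|\le\theta+C_\theta W(M)$ on $\mathcal S$. Let $\eta>0$. By (H3), the path \eqref{eq:path} satisfies
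\[
|\Phi(A_t)-\Phi(A)|\le\eta+C_\eta\big(\I(A)-\I(A_t)\big)
\]
whenever $\I(A)<\infty$. For $\beta\le1/C_\eta$, this gives $F(A_t)\le F(A)+\beta\eta$. Joining $A$ to $A^*$ through $a_0$ shows that $\kappa_{\rm RR}\le\beta\eta$. Taking $A=A^*$ and $t=1$ shows that $\beta\Phi(a_0)-\beta\eta\le\min F\le\beta\Phi(a_0)$.

(ii) Let $g=\delta_{1/4}+\delta_{3/4}$ and $\mathcal G(A)=2p_A(\frac12)-p_A(\frac14)-p_A(\frac34)$. Let $r_i$ be the integral of $1/A$ over the $i$th quarter of $D$. Each $r_i$ is continuous on $\M$. Solving \eqref{eq:pde} gives
\[
\mathcal G(A)=\frac{(r_4-r_1)(r_2-r_3)}{r_1+r_2+r_3+r_4}.
\]
Take $y=\mathcal G(a^\dagger)\ne0$ for a step function $a^\dagger$ with values in $(a_\star,a^\star)$. Then $\Phi_\star=0$ and $\kappa_{\rm IS}=\min F\le\I(a^\dagger)<\infty$.

On the set $\{r_1=r_4\}$ we have $F\ge\beta y^2/2$. For large $\beta$, the minimiser $A^*$ therefore has $r_1\ne r_4$. Its mirror image is another minimiser, with the opposite sign of $r_4-r_1$. Every connected set containing both meets $\{r_1=r_4\}$. Hence $\kappa_{\rm RR}\ge\beta y^2/2-\I(a^\dagger)$.
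\end{proof}

\section{Conclusion and Open Problems}

On a fine mesh, the pixel prior acts like the penalty $J\int W(A)$ on matrix-valued media. At $\sigma^2\asymp h^d$, this penalty and the misfit determine the exponential rates of both samplers, and neither sampler is always the better one. Under the assumptions of Theorem \ref{thm:flux}(iii), the penalty continues to select a wrong flux at all noise levels $h^s$ with $d/2<s<1+d/2$. An accurate fit to the pressure does not reveal this error.

Several questions remain. We do not treat the critical exponent $s=1+d/2$. Below it, we expect the posterior flux to minimise the convex functional $\int V(\nabla p^\dagger,q)$ subject to $-\nabla\cdot q=g$. We only prove that it concentrates near fluxes which cost less than the true one. The argument under (G1) uses the edges of the cube, whereas the one under (G2) does not.

Theorem \ref{thm:gap} is a statement on the exponential scale, and $W$ is not explicit for $d\ge2$. It would be interesting to know whether $\kappa_{\rm RR}$ vanishes for small $\beta$, and whether the RRWM gap is then polynomial in $h$.

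\appendix
\section{Proof of Lemma \ref{lem:W}(d)}\label{app}

We replace a small proportion $\theta$ of large tiles by imitations of a nearby matrix. This moves the homogenised matrix to first order in $\theta$, as in \cite{Mo}, but costs entropy only to second order.

Let $|\Sigma|\le1$, and let $\varepsilon>0$ be so small that $M=a_0+\varepsilon\Sigma\in\mathcal D$. The constants $C$ do not depend on $\varepsilon$, $\theta$ or $n$. Choose $n$ so that $\pi=\pi_n(M,\varepsilon^2)>0$, and so that the prior means of $\ba$ and $\bb$ on a tile of $n^d$ pixels are within $\varepsilon^4$ of $a_0$ and $a_0^{-1}$. Let $\nu_1$ be the prior $\nu_0$ on a tile, conditioned to be $\varepsilon^2$-close to $M$. Put $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$, and let $M^\theta$ be its homogenised matrix. Relative entropy is bounded by the $\chi^2$-divergence, so \eqref{eq:KL} gives
\begin{equation}\label{eq:second}
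W(M^\theta)\le\theta^2/\pi .
\end{equation}

On a large cube $U$, let $a$ and $a'$ be independent tilings by samples of $\nu_0$ and $\nu_1$. Mark each tile independently with probability $\theta$. Using $a'$ on the marked tiles and $a$ elsewhere gives a tiling by samples of $\nu_\theta$.

Fix a unit vector $e$. Let $v$ be the minimiser for $a$ on $U$ in the first problem of \eqref{eq:ab}. Let $\tilde v$ and $\tilde v'$ be obtained by gluing the minimisers on the individual tiles, for $a$ and $a'$ respectively. Put $\zeta=v-\tilde v$. The minimality of $v$ gives
\[
\av{\zeta\cdot a\zeta}{U}=\av{\tilde v\cdot a\tilde v}{U}-\av{v\cdot av}{U}.
\]
Hence $\E\av{|\zeta|^2}{U}\le C\varepsilon^4$ for large $U$.

The field that equals $\tilde v'+\zeta$ on the marked tiles and $v$ elsewhere is admissible. Indeed, on each marked tile it differs from $v$ by the admissible variation $\tilde v'-\tilde v$. The marks are independent of $a$ and $a'$, so its expected energy is
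\[
(1-\theta)\,\E\av{v\cdot av}{U}+\theta\,\E\av{(\tilde v'+\zeta)\cdot a'(\tilde v'+\zeta)}{U}
\le(1-\theta)\,\E\av{v\cdot av}{U}+\theta(e\cdot Me+C\varepsilon^2).
\]
The same argument applies to the second problem of \eqref{eq:ab}. Letting $U$ grow, we obtain
\[
M^\theta\le a_0+\theta(M-a_0+C\varepsilon^2),\qquad (M^\theta)^{-1}\le a_0^{-1}+\theta(M^{-1}-a_0^{-1}+C\varepsilon^2).
\]
Now $M^{-1}-a_0^{-1}=-\varepsilon a_0^{-2}\Sigma+O(\varepsilon^2)$. Moreover, $(a_0^{-1}+K)^{-1}\ge a_0-a_0^2K$ whenever $a_0^{-1}+K$ is positive definite. The two bounds therefore imply $|M^\theta-a_0-\theta\varepsilon\Sigma|\le C\theta\varepsilon^2$.

Since $W$ is Lipschitz near $a_0$, \eqref{eq:second} gives $W(a_0+\theta\varepsilon\Sigma)\le\theta^2/\pi+C\theta\varepsilon^2$. Letting $\theta\to0$ shows that $\limsup_{\tau\downarrow0}W(a_0+\tau\Sigma)/\tau\le C\varepsilon$. As $\varepsilon$ is arbitrary, the claim follows. \qed

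\end{document}
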